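\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{The Leading Kinetic Sampling Correction at General Memory Size:\\
Minority Games with Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the two-strategy Minority Game with step payoff, $N$ agents, $D=2^m$ histories and binomial initial biases of diversity $\rho$. We assume throughout that $\rho$ and $N/\rho$ both exceed a fixed power of $D\log N$, which lets $D$ grow as a small power of $N$. In this window we prove the scaling law for the sample-averaged volatility and compute its leading kinetic sampling correction exactly, for every $m$ and for both real and random histories. As $m\to\infty$ the two versions obey the same law, $\sigma^2/N=1/(6\pi\rho)+(3/16+o(1))\sqrt{\alpha/\rho}$ with $\alpha=D/N$, although real histories take $\sqrt2$ times longer to converge. With real histories the attractor is asymptotically a uniformly random de Bruijn sequence.
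\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

Agents who adapt to a common signal tend to change their minds together, and the population then overshoots. In the Minority Game \cite{CZ} this causes the large fluctuations seen when the number $D$ of histories is small compared with the number $N$ of agents \cite{Savit}. The steady state of this phase depends on the initial conditions, so it has to be found from the dynamics.

Wong, Lim and Gao \cite{WLG,letter} studied how the fluctuations fall when the initial preferences are spread out with diversity $\rho$. They argued that the variance per agent approaches $1/(6\pi\rho)$, and they discovered a correction which they named \emph{kinetic sampling}: an attractor built from long steps is more likely to capture the game. They estimated it for memory sizes $m=1$ and $2$ by weighting each attractor with the product of its step sizes. For larger $m$ they reported an approximation in qualitative agreement with simulations, and they expected the effect to matter throughout the symmetric phase.

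Their work leaves three questions. First, what is the correction for general $m$? The scaling term does not involve $\alpha=D/N$, whereas their data at larger $\alpha$ suggest a variance growing like $\alpha^{1/2}$, a behavior they compare with \cite{Moro}. Second, does it matter whether the histories are real or random? This has been debated since Cavagna's observation that it often does not \cite{Cavagna,CM,Ho}. Third, which attractor is selected, and when? The convergence time in \cite{WLG} is for $m=1$. The replica and generating functional theories \cite{CMZ,HC,Coolen} use linear payoffs and do not settle these questions.

We answer all three in the window where $\rho$ and $N/\rho$ exceed a fixed power of $D\log N$. The leading correction has an exact formula for every $m$, and for large $m$ it equals $(3/16+o(1))\sqrt{\alpha/\rho}$ with either kind of history. The weighting rule of \cite{WLG} turns out to need an additional term, because the regions in which neighboring attractors exist can overlap or leave gaps.

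Several ingredients come from earlier work. The de Bruijn graph and its Eulerian circuits were used for this game in \cite{CM,JHJ}. The hypercube picture and the payoff coordinates are taken from \cite{WLG}. Inside a hypercube the game is a rotor-router walk, whose convergence to Eulerian circuits and relation to the sandpile group are known \cite{PDDK,HLMPPW}. Our Lemma~\ref{lem:rigid} is a form of the least action principle for such walks \cite{FL}. For large $m$ we prove that the two occurrences of a typical word in a random de Bruijn sequence are asymptotically independent and uniform. The closest result we know concerns cycle lengths of random shift registers \cite{ACH}; related questions are posed in \cite{AY}.

Section~\ref{sec:mg} gives the model and the theorems. Section~\ref{sec:attr} constructs the attractors, and Section~\ref{sec:scaling} shows how the game reaches them. Section~\ref{sec:kinetic} derives the correction, and Section~\ref{sec:large} evaluates it. Section~\ref{sec:time} treats the convergence time, and Section~\ref{sec:discuss} concludes.

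\section{\label{sec:mg}The Minority Game}

Let $N$ and $R$ be odd. A history is a word $\mu=(x_1,\dots,x_m)\in\{\pm1\}^m$, with $x_1$ the newest bit, and $D=2^m$. Agent $i$ has two uniformly random strategies $\xi_i,\xi_i'\in\{\pm1\}^D$ and a bias $b_i$, which is a sum of $R$ uniform signs. All of these are independent. Put $\eta_i=(\xi_i-\xi_i')/2$.

Let $k_\mu$ count the wins minus the losses of decision $+1$ under history $\mu$. The preference of agent $i$ for her first strategy, and the total decision in response to $\mu$, are
\begin{equation}
p_i(k)=b_i+2\eta_i\cdot k,\qquad
A^\mu(k)=\sum_{i=1}^N\Bigl[\tfrac12(\xi_i^\mu+\xi_i'^{\mu})+\eta_i^\mu\sgn p_i(k)\Bigr].
\end{equation}
Both are odd, so there are no ties. Starting from $k(0)=0$, the game evolves by
\begin{equation}
A(t)=A^{\mu(t)}(k(t)),\qquad s(t)=-\sgn A(t),\qquad k(t+1)=k(t)+s(t)e_{\mu(t)}.
\end{equation}
In the \emph{endogenous} game (real histories), $\mu(0)$ is fixed and $\mu(t+1)=(s(t),x_1,\dots,x_{m-1})$ when $\mu(t)=(x_1,\dots,x_m)$. In the \emph{exogenous} game (random histories), the $\mu(t)$ are independent and uniform. The volatility is
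\begin{equation}
\sigma^2=\limsup_{T\to\infty}\frac1{4T}\sum_{t<T}A(t)^2 .
\end{equation}
This is the mean square deviation from $N/2$ of the population choosing $+1$. Unlike \cite{WLG}, we do not subtract each sample's time average of $A(t)$, since a persistent imbalance is also an inefficiency.

The diversity is $\rho=R/N$, the complexity is $\alpha=D/N$, and the kinetic step size is $\Delta=\sqrt{2N/\pi\rho}$. We write $L=D\log N$ and assume throughout that $N$ is large and
\begin{equation}\label{window}
L^{C_0}\le\rho\le N L^{-C_0},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The symbol $\tO(x)$ denotes a quantity of modulus at most $L^Cx$, with $C$ absolute and independent of $C_0$. We choose $C_0$ last, so that all factors $\tO(\Delta^{-1/2})$ and $\tO(\rho^{-1/4})$ below tend to zero.

The correction is expressed through a stationary two-sided sequence of histories. For the exogenous game this is the independent sequence. For the endogenous game it is a uniformly random Eulerian circuit of the de Bruijn graph (equivalently, a de Bruijn sequence of order $m+1$), repeated periodically with a uniform origin. Let $\mu$ be the history at time $0$, and let $t_\nu<0$ be the last earlier occurrence of $\nu$. Let $O_\nu$ be the set of histories occurring an odd number of times in $[t_\nu,0)$, and let $q_\nu=|O_\nu|$. Define
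\begin{equation}\label{kappa}
\kappa_m=\E\Bigl[2q_\mu\gamma(q_\mu)+\sum_{\nu\ne\mu}\one\{\mu\in O_\nu\}\gamma(q_\nu)\Bigr],
\qquad \gamma(q)=4^{1-q}\binom{2q-2}{q-1}.
\end{equation}

\begin{theorem}\label{thm:main}
Under (\ref{window}), in each version of the game,
\begin{equation}
4\,\E\sigma^2=\frac{\Delta^2}{3}+\Bigl[\kappa_m+\tO\bigl(\Delta^{-1/2}+\rho^{-1/2}\bigr)\Bigr]\Delta .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:large}
In the endogenous game $\kappa_1=9/4$ and $\kappa_2=81/32$. In the exogenous game $\kappa_1=13/6$ and $\kappa_2=699/280$. In both, $\kappa_m\sim\frac38\sqrt{2\pi D}$ as $m\to\infty$. Hence, if $m\to\infty$ under (\ref{window}),
\begin{equation}\label{law}
\frac{\E\sigma^2}{N}=\frac1{6\pi\rho}+\Bigl(\frac3{16}+o(1)\Bigr)\sqrt{\frac\alpha\rho}.
\end{equation}
\end{theorem}

Let the convergence time $\tau$ be the first $t$ at which $|A^\mu(k(t))|\le2\Delta$ for all $\mu$. Let $z_\mu=-A^\mu(k(0))/\Delta$. On functions of the history define
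\begin{equation}
(Pf)(x)=\tfrac12\sum_{y=\pm1}f(x_2,\dots,x_m,y),\qquad Gf=\sum_{r=1}^m x_rP^rf .
\end{equation}
Thus $(P^rf)(x)$ is the average of $f$ over the $2^r$ words beginning with $x_{r+1},\dots,x_m$.

\begin{theorem}\label{thm:time}
Assume (\ref{window}).

(a) With probability $1-\tO(1/\Delta)$ the endogenous game eventually follows an Eulerian circuit, with period $2D$. The law of this circuit is within $\tO(1/\Delta)$ of uniform in total variation.

(b) With probability tending to one,
\begin{equation}
\tau=o(\sqrt\rho)+\begin{cases}D\max_\nu\bigl(|z_\nu|-(Gz)_\nu\bigr)&\text{(endogenous)},\\
D\max_\nu|z_\nu|&\text{(exogenous)},\end{cases}
\end{equation}
and the endogenous game enters its periodic orbit at time $\tau+o(\sqrt\rho)$.

(c) If also $m\to\infty$, then $\tau/(D\sqrt{\pi\rho\log D})$ tends in probability to $\sqrt2$ in the endogenous game and to $1$ in the exogenous game.
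\end{theorem}

\section{\label{sec:attr}The Attractors}

This section is deterministic. The de Bruijn graph has an edge $(\mu,s)$ from $\mu=(x_1,\dots,x_m)$ to $(s,x_1,\dots,x_{m-1})$. A \emph{flow from $a$ to $a'$} is a real function $f$ on the edges whose outflow minus inflow is $\one_a-\one_{a'}$. It is a \emph{circulation} if $a=a'$. Its \emph{difference vector} is $k_\mu=f(\mu,+)-f(\mu,-)$. We also write $n_\mu=f(\mu,+)+f(\mu,-)$ and $T=\sum_\mu n_\mu$. The edge counts of a walk of $T$ steps form such a flow.

\begin{lemma}\label{lem:flow}
Every flow satisfies
\begin{equation}\label{flow}
n=T/D+Gk+\beta,\qquad \|\beta\|_\infty\le2,\quad\|\beta\|_1\le2m,
\end{equation}
with $\beta=0$ for circulations. In particular, on every edge,
\begin{equation}\label{edge}
|2f(\mu,s)-T/D|\le(m+1)\|k\|_\infty+2 .
\end{equation}
Conversely, $f(\mu,s)=\frac12(T/D+Gk+sk)_\mu$ is a circulation for every $k$ and $T$. Finally, $\|Gk\|_2^2=\sum_{r=1}^m\|P^rk\|_2^2$.
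\end{lemma}

\begin{proof}
Conservation of flow reads
\begin{equation}\label{cons}
n=Pn+x_1Pk+\one_a-\one_{a'} .
\end{equation}
We have $P^mn=T/D$. Also $P(x_rP^rk)$ equals $x_{r+1}P^{r+1}k$ for $r<m$, and vanishes for $r=m$. This proves the converse. Iterating (\ref{cons}) gives (\ref{flow}) with $\beta=\sum_{r<m}P^r(\one_a-\one_{a'})$, and $P^r\one_a$ has sum $1$ and maximum $2^{-r}$. The functions $x_rP^rk$ are orthogonal because $P^rk$ depends only on $x_{r+1},\dots,x_m$.
\end{proof}

A circulation with zero difference vector is therefore constant. Let $\Lambda$ be the lattice of difference vectors of integer circulations. By the converse in Lemma~\ref{lem:flow}, $\Lambda$ contains $2D\ZZ^D$.

Call a state $(k,\mu)$ \emph{admissible} if $k$ is the difference vector of an integer flow from $\mu(0)$ to $\mu$. A step along $(\mu,s)$ adds $se_\mu$ to $k$ and preserves admissibility. All states of the endogenous game are admissible.

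\begin{lemma}\label{lem:rigid}
Fix $j\in\ZZ^D$ and $\mu$. Consider two walks of admissible states, each of at least $14Dm$ steps, along which $|k_\mu-j_\mu|\le1$ and $k_\nu\in\{j_\nu,j_\nu+1\}$ for all $\nu\ne\mu$. If both end at history $\mu$ with the same $k_\mu$, then they end with the same $k$.
\end{lemma}

\begin{proof}
Let $f,f'$ be integer flows for the final states $(k,\mu)$ and $(k',\mu)$. After adding a constant, they agree on the two edges leaving $\mu$. Applying (\ref{edge}) to $f-f'$ gives $|f-f'|\le m+3$.

Undo the steps of the first walk to obtain flows $f_t\le f$ for its earlier states. By (\ref{edge}) this walk uses each edge at least $7m-m-2\ge m+3$ times, so its initial flow is at most $f'$. Suppose that $f\le f'$ fails. Then for some $t$ we have $f_t\le f'$, while step $t$ uses an edge $(\nu,s)$ with $f_t(\nu,s)=f'(\nu,s)$. Here $\nu\ne\mu$, since $f_{t+1}\le f$.

Now $f'-f_t$ is a nonnegative flow from $\nu$ to $\mu$, so it is positive on an edge leaving $\nu$. That edge must be $(\nu,-s)$. Hence
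\[
sk'_\nu\le sk_\nu(t)-1=sk_\nu(t+1)-2,
\]
which is impossible for two elements of $\{j_\nu,j_\nu+1\}$. Thus $f\le f'$, and by symmetry $f=f'$.
\end{proof}

Let $Q_j=j+\{0,1\}^D$ be the hypercube with lowest corner $j$.

\begin{lemma}\label{lem:circuit}
Each $Q_j$ contains exactly one periodic walk $\mathcal C_j$ of admissible states, and it is an Eulerian circuit. Let $u_\nu(j)$ be its position at the visit to $\nu$ with $k_\nu=j_\nu$. Then its other visit to $\nu$ occurs at $u_\nu(j+e_\nu)$. The function $u_\nu(j)-j$ is $2D$-periodic in each coordinate. If $j$ is uniform modulo $2D$, then $\mathcal C_j$ is a uniform Eulerian circuit.
\end{lemma}

\begin{proof}
Start at $(0,\mu(0))$ and take $s=+1$ exactly when the current history $\nu$ has $k_\nu\le j_\nu$. This walk is bounded, so it becomes periodic. The flow over a period is constant, so every history recurs, and the periodic part lies in $Q_j$.

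Any walk staying in $Q_j$ obeys this rule. By Lemma~\ref{lem:rigid}, periodic walks in $Q_j$ have only one possible position at a visit to $\nu$ with $k_\nu=j_\nu$. This gives uniqueness. Between two consecutive such visits the flow is constant and uses $(\nu,+)$ once, so the circuit is Eulerian. Lemma~\ref{lem:rigid} applied to $\mathcal C_j$ and $\mathcal C_{j+e_\nu}$ identifies the other visit.

Translation by $\Lambda$ preserves admissibility, which gives periodicity. A given Eulerian circuit can be drawn in $Q_j$ in exactly one way, by putting $k_\nu=j_\nu$ when its next exit from $\nu$ is $+1$. The drawing is admissible precisely when its position at a visit to $\mu(0)$ lies in $\Lambda$. Thus each circuit occurs for $j$ in exactly one coset of $\Lambda$.
\end{proof}

\section{\label{sec:scaling}The Scaling Regime}

Call a quantity \emph{negligible} if it is $O(e^{-cL^2})$ for some absolute $c>0$. It stays negligible when multiplied by $N^{O(D)}=e^{O(L)}$. Put
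\[
K=4L\sqrt\rho,\qquad\epsilon=L^2/\sqrt\Delta,\qquad \ell=2\epsilon\Delta=\tO(\sqrt\Delta).
\]
By Stirling's formula, for odd $v=\tO(\sqrt\rho)$,
\begin{equation}\label{flatb}
\PP(b_i=v)=\frac\Delta N\bigl(1+\tO(1/N)\bigr).
\end{equation}

\begin{lemma}\label{lem:good}
Outside an event of negligible probability, $\|z\|_\infty\le0.32K$, and for all lattice points $k,k'\in[-K,K]^D$,
\begin{equation}\label{linear}
\|A(k)-A(k')-\Delta(k-k')\|_\infty\le\epsilon\Delta\sqrt{\|k-k'\|_\infty}.
\end{equation}
\end{lemma}

\begin{proof}
The $A^\mu(k(0))$ are independent sums of $N$ uniform signs. Hoeffding's inequality bounds them by $L\sqrt N$, which gives the first claim.

Let $h=\|k-k'\|_\infty\ge1$. An agent contributes $\eta^\mu[\sgn p(k)-\sgn p(k')]$ to $A^\mu(k)-A^\mu(k')$. The bracket is nonzero for at most $Dh$ odd values of $b$, and its sum over odd $b$ is $2\eta\cdot(k-k')$. Since $\E\eta^\mu\eta^\nu=\delta_{\mu\nu}/2$, Eq.~(\ref{flatb}) shows that the total has mean $\Delta(k-k')_\mu+o(1)$ and variance at most $8\Delta Dh$. Bernstein's inequality bounds the failure probability by $2e^{-cL^3}$, and there are $e^{O(L)}$ triples $(k,k',\mu)$.
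\end{proof}

Let $\mathcal E$ be the event in Lemma~\ref{lem:good}. On it, let $j^\circ$ minimize $\|A(k)\|_\infty$ over the lattice points of $[-K,K]^D$, and write the minimum as $a\Delta$. Taking $k'=0$ in (\ref{linear}) gives $a\le\frac12+\epsilon\sqrt K$ and $\|j^\circ-z\|_\infty\le\frac12+2\epsilon\sqrt K$. Comparison with the lattice point nearest to $j^\circ-A(j^\circ)/\Delta$ then gives $a\le\frac12+\epsilon\sqrt{a+1/2}$. Hence
\begin{equation}\label{centre}
\|j^\circ\|_\infty\le K/3,\qquad\|A(j^\circ)\|_\infty\le\Delta/2+\ell .
\end{equation}

Call $\nu$ \emph{critical} if $|A^\nu(j^\circ)|\le\ell$, and let $n_c$ be the number of critical histories. Equations (\ref{linear}) and (\ref{centre}) give the following sign rule for $\|k-j^\circ\|_\infty\le2$:
\begin{equation}\label{signs}
\sgn A^\nu(k)=\begin{cases}\sgn(k_\nu-j^\circ_\nu)&\text{if }k_\nu\ne j^\circ_\nu,\\
\sgn A^\nu(j^\circ)&\text{if $k_\nu=j^\circ_\nu$ and $\nu$ is not critical.}\end{cases}
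\end{equation}
Call $k$ \emph{settled} if $\|k-j^\circ\|_\infty\le1$ and every noncritical $k_\nu$ equals $j^\circ_\nu$ or $j^\circ_\nu-\sgn A^\nu(j^\circ)$. A \emph{round} is a stretch of time in which every history occurs.

\begin{lemma}\label{lem:settle}
On $\mathcal E$ the game stays in $[-K,K]^D$. From a time at which $\|k-j^\circ\|_\infty=h$, it becomes settled within $h$ rounds, and it then stays settled. If $n_c\le1$, the endogenous game enters one of the circuits $\mathcal C_j$ within a further $O(Dm)$ steps and follows it forever.
\end{lemma}

\begin{proof}
By (\ref{linear}) and (\ref{centre}), a coordinate at distance more than $\frac12+2\epsilon+\epsilon\sqrt h$ from $j^\circ_\nu$ moves towards $j^\circ_\nu$ when visited. So $\max(h,1)$ never increases, and the game stays in the box. If $h\ge2$, coordinates at distance $h$ or $h-1$ move inwards, so a round lowers $h$. Once $h\le1$, the rule (\ref{signs}) settles the game in one more round and keeps it settled.

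Suppose $n_c\le1$. Let $\lambda$ be the critical history, or any history if there is none. After $14Dm$ settled steps, Lemma~\ref{lem:rigid} shows that all visits to $\lambda$ with $k_\lambda=j^\circ_\lambda$ occur at the same $k$. Such a visit comes within $O(Dm)$ steps by (\ref{edge}). From then on the game is periodic and always leaves this level in the same direction. It therefore lies in one hypercube, and Lemma~\ref{lem:circuit} applies.
\end{proof}

There are infinitely many rounds, by (\ref{edge}) in the endogenous game and almost surely in the exogenous game. So on $\mathcal E$ the game does settle.

We next justify the assumption in \cite{WLG} that all positions in phase space are equally likely. Let $Z_j(w)=A(j+w)-A(j)$ for $w\in\{0,\pm1\}^D$. This field involves only the agents that are \emph{local at $j$}, meaning $|p_i(j)|<2D$.

In the \emph{reference model}, each agent is independently local with probability $\varpi=2D\Delta/N$. A local agent has uniform strategies and an independent preference, uniform on the $2D$ odd values in $(-2D,2D)$. Let $Z$ be the resulting field and $\E_0$ its expectation. The proof of Lemma~\ref{lem:good} gives $\E_0Z(w)=\Delta w$ exactly. It also gives $\|Z(w)-\Delta w\|_\infty\le\ell/2$ for all $w$, outside a negligible event.

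From now on $\sum_j$ runs over $\|j\|_\infty\le K/2$, and $\Av_j$ is the average over $j$ modulo $2D$.

\begin{lemma}\label{lem:flat}
Let $\Phi(j,a,Z)$ be $2D$-periodic in $j$, bounded by $N^3$, and zero for $\|a\|_\infty>2\Delta$. Put
\[
\mathcal R[\Phi]=\Av_j\,(2/\Delta)^D\sum_{a\in(2\ZZ+1)^D}\E_0\Phi(j,a,Z).
\]
Then, up to a negligible error,
\begin{equation}
\E\sum_j\Phi(j,A(j),Z_j)=\mathcal R[\Phi]+\tO(N^{-1/2})\,\mathcal R[|\Phi|].
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. In both models there are at most $4D\Delta$ local agents, outside a negligible event. For such configurations of local agents, (\ref{flatb}) gives a likelihood ratio $1+\tO(\Delta/N)$ between the models. Condition on one such configuration.

The other agents are independent and identically distributed. Let $\zeta$ be the strategy that one of them uses at $j$, and put $\phi=\Delta j/N=\tO(N^{-1/2})$. By symmetry between the two strategies and (\ref{flatb}),
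\[
2^D\,\PP(\zeta=\xi,\ \text{not local})=2\,\PP\bigl(b+(\xi-\xi')\cdot j>2D\bigr)=1-\varpi+\xi\cdot\phi+\tO(N^{-3/2}).
\]
So the conditional law of $\zeta$ is $(1+\delta(\zeta))\prod_\nu\frac12(1+\zeta^\nu\phi_\nu)$ with $\delta=\tO(1/N)$. The mean of $\delta$ is zero under the product law and $\tO(N^{-2})$ under the true law. By Hoeffding's inequality, $\prod_i(1+\delta(\zeta_i))=1+\tO(N^{-1/2})$ outside an event that is negligible under both laws. We may therefore use the product law.

Let $a'=\tO(\Delta)$ be $a$ minus the decisions of the local agents. By Stirling's formula, the conditional probability of $A(j)=a$ is, up to a negligible error,
\[
\bigl(1+\tO(N^{-1/2})\bigr)\prod_\nu\frac2{\sqrt{2\pi N}}\exp\Bigl[-\frac{(a'_\nu-\Delta j_\nu)^2}{2N}\Bigr].
\]
Sum over $j$ in a residue class modulo $2D$. The grid $\Delta j_\nu$ has spacing $2D\Delta\le\sqrt N/L$ and extends beyond $\pm1.5L\sqrt N$. By Poisson summation each Gaussian factor sums to $2/(2D\Delta)$, with negligible relative error. Summing over the classes, over $a$ and over the local configurations proves the lemma.
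\end{proof}

Apply the lemma to the indicator that $\|a\|_\infty\le\Delta/2+\ell$ and that $r$ given coordinates satisfy $|a_\nu|\le\ell$. Since $D\ell/\Delta\to0$, Eq.~(\ref{centre}) gives, up to a negligible error,
\begin{equation}\label{critical}
\PP(\mathcal E,\ n_c\ge r)\le4(3D\ell/\Delta)^r .
\end{equation}

\section{\label{sec:kinetic}The Kinetic Sampling Correction}

We now prove Theorem~\ref{thm:main}. By (\ref{critical}), two histories are critical with probability $\tO(1/\Delta)$. Since $A(t)^2$ is of order $\Delta^2$, this event cannot be discarded, and we do not know the attractor on it. We get around this with a signed count of attractors.

\subsection{A common form for the two games}

To each $Q_j$ we attach an \emph{ideal walk} in $Q_j$, with a marked visit to a history $\mu$ at a position $v(j)$. The history $\mu$ and the parity $\iota$ of $v_\mu(j)$ do not depend on $j$. We also specify a random variable $Y$ whose mean is to be computed.

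\emph{Endogenous game.} Fix $\mu$ and $\iota$. The ideal walk is $\mathcal C_j$, and $u_\nu(j)$ is as in Lemma~\ref{lem:circuit}. Let $Y$ be the long-run average of $A(t)^2$ over the visits to $\mu$ with $k_\mu\equiv\iota \pmod 2$. On $\mathcal E$ every history has frequency $1/D$ by (\ref{edge}), and the parity alternates between visits. So $4\sigma^2$ is the average of $Y$ over the $2D$ pairs $(\mu,\iota)$.

\emph{Exogenous game.} Condition on the histories, and take a time $t$ before which each has occurred twice. At every time, the parity of $k_\nu$ is that of the number of earlier visits to $\nu$. The ideal walk is the walk in $Q_j$ with these parities. Mark the time $t$ and put $Y=A(t)^2$. Let $u_\nu(j)$ be the ideal position at the last visit to $\nu$ before $t$ with $k_\nu=j_\nu$.

In this case we will let $t\to\infty$ at fixed $N$. We may therefore ignore the event that the game had not settled before the last two visits to every history. On $\mathcal E$ the game is a finite Markov chain, so its time averages converge, and estimates for $\E Y$ at large $t$ pass to $4\E\sigma^2$.

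In both games, the last two visits of the ideal walk to $\nu$ before the marked visit occur at $u_\nu(j)$ and $u_\nu(j+e_\nu)$, in some order. Both $u_\nu(j)-j$ and $v(j)-j$ are $2D$-periodic. Define
\begin{align*}
B(j)&=A^\mu(v(j)),&\theta_\nu(j)&=A^\nu(u_\nu(j)),\\
S_\nu(j)&=\theta_\nu(j+e_\nu)-\theta_\nu(j),&\Gamma_{\nu\lambda}(j)&=\theta_\nu(j)-\theta_\nu(j-e_\lambda),\\
H_\nu(j)&=\one\{\theta_\nu(j)>0\},&I_\nu(j)&=\one\{\theta_\nu(j)<0<\theta_\nu(j+e_\nu)\},
\end{align*}
where $\lambda\ne\nu$, and introduce the weights
\begin{align}
W(j)&=\prod_\nu I_\nu(j),\\
W_{\nu\lambda}(j)&=[H_\nu(j)-H_\nu(j-e_\lambda)]\,[H_\lambda(j)-H_\lambda(j-e_\nu)]\prod_{\nu'\ne\nu,\lambda}I_{\nu'}(j).
\end{align}
In the endogenous game $W(j)=1$ says that $\mathcal C_j$ is an orbit of the game. This is the sign reversal condition of \cite{WLG}. The weights $W_{\nu\lambda}$ correct for overlaps and gaps.

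\begin{lemma}\label{lem:count}
We have
\begin{equation}\label{count}
\E[Y;\mathcal E]=\E\sum_j\Bigl[W(j)-\sum_{\nu<\lambda}W_{\nu\lambda}(j)\Bigr]B(j)^2+\tO(\sqrt\Delta).
\end{equation}
\end{lemma}

\begin{proof}
The complement of $\mathcal E$ contributes negligibly, so work on $\mathcal E$. If a weight at $j$ is nonzero, every component of $A$ changes sign within distance one of $j$. Then $\|A(j)\|_\infty\le\Delta+\ell$, and (\ref{linear}) and (\ref{centre}) force $\|j-j^\circ\|_\infty\le1$. So (\ref{signs}) applies to all points involved.

For noncritical $\nu$, it follows that $I_\nu(j)=1$ for exactly one value of $j_\nu$, and that $W_{\nu\lambda}=0$. For critical $\nu$, we have $I_\nu(j)=1-H_\nu(j)$ if $j_\nu=j^\circ_\nu$, and $I_\nu(j)=H_\nu(j+e_\nu)$ if $j_\nu=j^\circ_\nu-1$, and $I_\nu(j)=0$ otherwise. Also $W_{\nu\lambda}(j)\ne0$ requires $j_\nu=j^\circ_\nu$ and $j_\lambda=j^\circ_\lambda$.

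\emph{The case $n_c\le1$.} Exactly one $j$ has $W(j)=1$, and all $W_{\nu\lambda}$ vanish. We claim that $Y=B(j)^2$. In the endogenous game this follows from Lemma~\ref{lem:settle}. In the exogenous game the noncritical coordinates follow the ideal walk. If $\lambda$ is critical, let $j'$ be $j$ with $j_\lambda$ replaced by $j^\circ_\lambda$. At its last visit to $\lambda$ with $k_\lambda=j^\circ_\lambda$, the game was at $u_\lambda(j')$. The sign of $\theta_\lambda(j')$ decides both the step taken there and which of $j'$, $j'-e_\lambda$ has weight one. Hence $k(t)=v(j)$.

\emph{The case $n_c=2$.} Let $\nu,\lambda$ be critical, and take $j$ with $j_\nu=j^\circ_\nu$, $j_\lambda=j^\circ_\lambda$ and the other coordinates at their forced values. Write $a=H_\nu(j)$, $a'=H_\nu(j-e_\lambda)$, $b=H_\lambda(j)$ and $b'=H_\lambda(j-e_\nu)$. The four possible weights $W$ add up to
\[
(1-a)(1-b)+a(1-b')+(1-a')b+a'b'=1+(a-a')(b-b').
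\]
The last product is $W_{\nu\lambda}(j)$, so the signed weights in (\ref{count}) sum to one.

Moreover $B^2=Y+O(\ell\Delta)$ wherever a weight is nonzero. Indeed, $Y$ is an average of $A^\mu(k)^2$ over settled points with $k_\mu\equiv\iota$. If $\mu$ is not critical, these points have the same $\mu$-coordinate as $v$. If $\mu$ is critical, then $|A^\mu(k)|$ and $|B|$ are both within $2\ell$ of $0$, or both within $2\ell$ of $\Delta$, according to the parity. So the error in this case is $O(\ell\Delta)$.

\emph{The case $n_c=r\ge3$.} There are $O(r^22^r)$ nonzero terms, so the error is $O(r^22^r\Delta^2)$.

By (\ref{critical}), the total expected error is $O(D^3\ell^3/\Delta)=\tO(\sqrt\Delta)$.
\end{proof}

\subsection{Summing over the phase space}

Each term of (\ref{count}) is a function of $A(j)$, $Z_j$ and $j$ modulo $2D$. Outside negligible events, in either model, it vanishes when $\|A(j)\|_\infty>2\Delta$. So Lemma~\ref{lem:flat} applies. The sum over $a$ factorizes, because the factor with index $\nu$ involves only $a_\nu$. Under $2\sum_{a_\nu}$, the factor $I_\nu$ becomes $S_\nu$, and the factor $H_\nu(j)-H_\nu(j-e_\lambda)$ becomes $\Gamma_{\nu\lambda}$.

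For the factor with index $\mu$, let $d(j)=+1$ if $v_\mu(j)=j_\mu+1$, and $d(j)=-1$ otherwise. Let $\theta^*=\theta_\mu(j)$ if $d=+1$, and $\theta^*=\theta_\mu(j+e_\mu)$ if $d=-1$. This is the value of $A^\mu$ at the preceding visit to $\mu$. Put $S=d(B-\theta^*)$. With $x=-d\theta^*$ we find
\[
2\sum_{a_\mu}I_\mu B^2=2\sum_{\substack{0<x<S_\mu\\ x\ \mathrm{odd}}}(S-x)^2=\frac{S^3-(S-S_\mu)^3-S_\mu}{3}.
\]

In the reference model $S$ and the $S_\nu$ have mean $\Delta$, and the $\Gamma_{\nu\lambda}$ have mean zero. Outside a negligible event, all are within $\ell$ of their means. Expand the products to second order in these fluctuations. With errors $\tO(\ell^3/\Delta)=\tO(\sqrt\Delta)$, and with $\nu,\lambda\ne\mu$ throughout,
\begin{align}
\mathcal R[WB^2]&\simeq\frac{\Delta^2}3+\Av_j\Bigl[\Cov(S,S)+\sum_\nu\Cov(S,S_\nu)+\frac13\sum_{\nu<\lambda}\Cov(S_\nu,S_\lambda)\Bigr],\label{tile}\\
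\mathcal R[W_{\nu\lambda}B^2]&\simeq\tfrac13\Av_j\Cov(\Gamma_{\nu\lambda},\Gamma_{\lambda\nu}),\label{corner1}\\
\mathcal R[W_{\mu\nu}B^2]&\simeq\Av_j\one\{d=1\}\Cov(\Gamma_{\mu\nu},\Gamma_{\nu\mu}).\label{corner2}
\end{align}
For (\ref{corner2}), note that $W_{\mu\nu}\ne0$ forces $|\theta_\mu(j)|\le\ell$, so that $B^2=\Delta^2\one\{d=1\}+O(\ell\Delta)$. The same sums with absolute values total $O(\Delta^2)$. The error from Lemma~\ref{lem:flat} is therefore $\tO(\Delta^2/\sqrt N)=\tO(\Delta/\sqrt\rho)$.

\subsection{The covariances}

Treat the $A^\nu(k)$ as formal symbols, and define a bilinear form by
\begin{equation}
\langle A^\nu(k),A^\lambda(k')\rangle=-2\,\E\bigl[\eta^\nu\eta^\lambda\,|\eta\cdot(k-k')|\bigr].
\end{equation}
We have $\sum_{b\ \mathrm{odd}}[\sgn p(k)\sgn p(k')-1]=-2|\eta\cdot(k-k')|$. Hence each covariance in (\ref{tile})--(\ref{corner2}) equals $\Delta\langle\cdot,\cdot\rangle+O(\Delta^2/N)$.

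The form is invariant under translations, so we may shift $j$ under $\Av_j$. Let $\psi(j)$ be periodic and independent of $j_\lambda$. Shifting first along $e_\lambda$ and then along $e_\nu$ gives
\begin{align}
\Av_j\,\psi\,\langle\Gamma_{\nu\lambda},\Gamma_{\lambda\nu}\rangle
&=\Av_j\,\psi(j)\,\langle\theta_\nu(j),\,S_\lambda(j-e_\nu)-S_\lambda(j)\rangle\nonumber\\
&=\Av_j\,\langle\psi(j+e_\nu)\theta_\nu(j+e_\nu)-\psi(j)\theta_\nu(j),\,S_\lambda(j)\rangle .\label{parts}
\end{align}
With $\psi=1$, this shows that the terms (\ref{corner1}) cancel the last sum in (\ref{tile}). With $\nu=\mu$ and $\psi=\one\{d=1\}$, the right side is $\Av_j\langle-d\theta^*,S_\lambda\rangle$, because $d$ depends only on $j_\mu$ and alternates with it. Since $S+d\theta^*=dB$, we obtain
\begin{equation}\label{EY}
\E[Y;\mathcal E]=\frac{\Delta^2}3+\Delta\Av_j\Bigl[\langle S,S\rangle+d\sum_{\nu\ne\mu}\langle B,S_\nu\rangle\Bigr]+\tO\bigl(\sqrt\Delta+\Delta/\sqrt\rho\bigr).
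\end{equation}

It remains to evaluate the form. Let $U_q$ be a sum of $q$ independent copies of $\eta^\nu$, that is, half a sum of $2q$ signs. Then $\PP(U_{q-1}=0)=\gamma(q)$ and $\E|U_{q-1}|=(q-1)\gamma(q)$, so $\E|1+U_{q-1}|=q\gamma(q)$. Also
\[
\E\bigl[|U_{q-2}+2|+|U_{q-2}-2|-2|U_{q-2}|\bigr]=4\,\PP(U_{q-2}\in\{0,1\})=8\gamma(q).
\]
If $w=k-k'\in\{0,\pm1\}^D$ has $q$ nonzero entries, it follows that
\begin{equation}\label{kernel}
\langle A^\nu(k),A^\lambda(k')\rangle=\begin{cases}-q\gamma(q)&\text{if $\nu=\lambda$ and $w_\nu\ne0$},\\
-w_\nu w_\lambda\gamma(q)&\text{if }\nu\ne\lambda.\end{cases}
\end{equation}

Let $w$ be the displacement of the ideal walk from its last visit to $\nu$ up to the marked visit. Its support is $O_\nu$. Taking $\nu=\mu$ gives $\langle S,S\rangle=-2\langle B,\theta^*\rangle=2q_\mu\gamma(q_\mu)$.

Now let $\nu\ne\mu$. The earlier of the two visits entering $S_\nu$ has the same $\nu$-coordinate as $v(j)$, so it contributes zero by (\ref{kernel}). The later visit enters $S_\nu$ with sign $-w_\nu$. Since $w_\mu\in\{0,d\}$,
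\[
d\,\langle B,S_\nu\rangle=d\,w_\mu\gamma(q_\nu)=\one\{\mu\in O_\nu\}\gamma(q_\nu).
\]

The bracket in (\ref{EY}) is therefore the bracket in (\ref{kappa}). In the endogenous game, averaging over $j$ and $(\mu,\iota)$ gives a uniform circuit with a uniform origin, by Lemma~\ref{lem:circuit}. In the exogenous game all errors are uniform in the histories, so we average over them and let $t\to\infty$. This proves Theorem~\ref{thm:main}.\qed

\section{\label{sec:large}The Dependence on Memory Size}

We now prove Theorem~\ref{thm:large}, using $\gamma(q)\le q^{-1/2}$ and $\gamma(q)\sim(\pi q)^{-1/2}$.

\subsection{Random histories}

Generate the past by independent Poisson clocks of rate one, one for each history. The age $a$ of the last visit to $\nu$ is exponential, so $x=e^{-a}$ is uniform on $[0,1]$. Given $x$, the other histories lie in $O_\nu$ independently with probability $p=(1-x^2)/2$. Thus
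\begin{equation}
\kappa_m=\int_0^1\Bigl\{2\,\E[(1+M)\gamma(1+M)]+(D-1)\,p\,\E\gamma(2+M')\Bigr\}dx,
\end{equation}
where $M\sim\mathrm{Bin}(D-1,p)$ and $M'\sim\mathrm{Bin}(D-2,p)$. The integrand is $2+p/2$ for $m=1$ and $2+3p/2-p^3/16$ for $m=2$, which gives the stated values.

In general the integrand is at most $3\sqrt D$, since $\E(1+M')^{-1}\le1/((D-1)p)$. For fixed $p>0$ it is asymptotic to $3\sqrt{Dp/\pi}$. As $\int_0^1\sqrt p\,dx=\pi/(4\sqrt2)$, dominated convergence gives $\kappa_m\sim\frac38\sqrt{2\pi D}$.

\subsection{Real histories}

For $m\le2$ the first term of (\ref{kappa}) always equals $2$. For $m=1$ the second term is $\frac12$ at two of the four positions and zero at the others. For $m=2$ the two circuits are exchanged by flipping all bits. Along the circuit $0,1,3,3,2,1,2,0$, in the integer labels of \cite{WLG}, the second term takes the values $\frac54,\frac12,0,\frac54,0,\frac38,\frac78,0$. This gives $9/4$ and $81/32$.

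For large $m$ we need the shape of a random circuit. For an arc $I$ of $|I|=2uD$ consecutive steps, let $q(I)$ be the number of histories that it visits exactly once.

\begin{lemma}\label{lem:chord}
There are absolute constants $c,C>0$ such that, for large $m$, a uniform Eulerian circuit has the following properties with probability at least $1-D^{-2}$. Every arc satisfies
\begin{equation}\label{chord}
q(I)=2u(1-u)D+O\bigl(Dm^{-1/2}\log m\bigr).
\end{equation}
Every arc with $Cm\le|I|\le D$ satisfies $q(I)\ge c|I|/\log(m/u)$.
\end{lemma}

\begin{proof}
Let $X\in\{0,\pm1\}^D$ be the difference vector of $I$, so that $\|X\|_2^2=q(I)$. The visit counts lie in $\{0,1,2\}$, so $\|n\|_2^2=2|I|-q(I)$. Taking the squared norm of $n-|I|/D$ in Lemma~\ref{lem:flow} yields
\begin{equation}\label{parseval}
4u(1-u)D=\sum_{r=0}^m\|P^rX\|_2^2+O(m).
\end{equation}
We will use that there are $2^D/2D$ Eulerian circuits \cite{deBruijn}.

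\emph{Large $r$.} At a point of the circuit, let $\Xi\in\{\pm1\}^D$ list the next exit from each history. Then $2X$ is the difference of the values of $\Xi$ at the two ends of $I$. By Hoeffding's inequality, all but a fraction $D^{-6}$ of sign vectors satisfy $\|P^r\Xi\|_\infty^2\le Cm2^{-r}$ for every $r$. A circuit is determined by one value of $\Xi$ and the current history. Hence all but a fraction $2D^{-4}$ of circuits satisfy, for all arcs and all $r$,
\begin{equation}\label{tail}
\|P^rX\|_2^2\le CmD2^{-r}.
\end{equation}
In (\ref{parseval}), bound the first $O(\log(m/u))$ terms by $q(I)$ and the others by (\ref{tail}). Since $4u(1-u)D\ge|I|$ for $u\le\frac12$, this proves the second assertion.

\emph{Small $r$.} We have
\begin{equation}\label{head}
\|P^rX\|_2^2=2^{-r}\sum_g\sum_\nu X_\nu X_{g\nu},
\end{equation}
where $g$ runs over the $2^r$ maps that flip a subset of the $r$ oldest bits. The identity contributes $2^{-r}q(I)$. We show that every other inner sum is $O(D/\sqrt m)$.

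Label the two edges entering $\nu$ by $y=\pm1$. A circuit pairs the entry $y$ with the exit $\omega_\nu y$ for some sign $\omega_\nu$. A uniform circuit is obtained from independent uniform signs $\omega_\nu$ by conditioning on an event of probability $1/2D$.

By Mykkeltveit's theorem \cite{Myk}, all directed cycles of the graph can be destroyed by deleting as many vertices as there are binary necklaces of length $m$. For large $m$ this is at most $2D/m$. Let $V_0$ consist of one fixed such set and the two end vertices of $I$. Give the edges of $I$ color $1$ and the others color $0$. At a vertex $\nu\notin V_0$ paired edges have the same color, so
\[
X_\nu=\omega_\nu\,(\text{color of entry }+1\ -\ \text{color of entry }-1).
\]

Now fix the two end vertices and the colors of the edges leaving $V_0$. There are at most $D^24^{2D/m+2}$ choices. For every $\omega$, these rules then define the colors and $X$, by running through the vertices outside $V_0$ in topological order. List $V_0$ first. A pair $\{\nu,g\nu\}$ not contained in $V_0$ has $X_\nu X_{g\nu}$ equal to the sign $\omega$ of its later member, times a number in $[-1,1]$ determined by earlier signs. By Azuma's inequality, the sum over these pairs exceeds $3D/\sqrt m$ in modulus with probability at most $2e^{-9D/m}$.

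This remains below $D^{-4}$ after a union bound over the choices and over $g$, and after multiplication by $2D$ for the conditioning. The pairs inside $V_0$ contribute $O(D/m)$. So (\ref{head}) equals $2^{-r}q(I)+O(D/\sqrt m)$ for all arcs. Use this in (\ref{parseval}) for $r\le2\log_2m$, and (\ref{tail}) for larger $r$. The result is (\ref{chord}).
\end{proof}

Write $t^*$ for the other position on the circuit with the same history as $t$. By (\ref{chord}), the fraction of positions $t$ with both $t$ and $t^*$ in $I$ is $(|I|-q(I))/2D=u^2+o(1)$. The empirical law of $(t,t^*)/2D$ is symmetric. By inclusion and exclusion over arcs, it therefore tends to the uniform law on the square, uniformly over the circuits in Lemma~\ref{lem:chord}.

For a given circuit, the average of the bracket in (\ref{kappa}) is
\begin{equation}\label{twosums}
\frac1{2D}\sum_t2q\gamma(q)\Big|_{q=q([t^*,t))}
+\frac1{2D}\sum_{t\ne t'}\one\{t^*\in(t',t),\ t'^*\notin(t',t)\}\,\gamma\bigl(q([t',t))\bigr).
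\end{equation}
Divide by $\sqrt D$. The first sum tends to
\[
2\int_0^1\sqrt{2u(1-u)/\pi}\,du=\frac{\sqrt{2\pi}}4 .
\]
In the second sum $t$ and $t'$ are drawn independently, so the indicator has limiting mean $u(1-u)$ on arcs of relative length $u$. That sum tends to
\[
2\int_0^1\frac{u(1-u)}{\sqrt{2\pi u(1-u)}}\,du=\frac{\sqrt{2\pi}}8,
\]
provided the arcs with $\min(u,1-u)\le u_0$ contribute little when $u_0$ is small.

To check this, note that an arc and its complement have the same $q$, so it suffices to bound $\gamma$ on short arcs. Those with $|I|<Cm$ contribute $O(m/\sqrt D)$. By the second part of Lemma~\ref{lem:chord}, the others with $u\le m^{-1/3}$ contribute $O(\int_0^{m^{-1/3}}\sqrt{\log(m/u)/u}\,du)=o(1)$. By (\ref{chord}), the rest contribute $O(\sqrt{u_0})$.

Finally, (\ref{twosums}) never exceeds $3D$, so the exceptional circuits do not matter. Hence $\kappa_m\sim\frac38\sqrt{2\pi D}$. Substituting this in Theorem~\ref{thm:main} gives (\ref{law}), and Theorem~\ref{thm:large} is proved.\qed

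\section{\label{sec:time}Convergence Time}

We prove the three parts of Theorem~\ref{thm:time} in turn.

\emph{Part (a).} The first statement follows from Lemma~\ref{lem:settle} and (\ref{critical}). Let $\mathcal A$ be a set containing a fraction $\varphi$ of the Eulerian circuits. If the game follows $\mathcal C_j$, then $W(j)=1$. By Lemmas~\ref{lem:circuit} and \ref{lem:flat}, the probability of ending in $\mathcal A$ is at most
\[
\bigl(1+\tO(N^{-1/2})\bigr)\Av_j\one\{\mathcal C_j\in\mathcal A\}\,\E_0\prod_\nu\frac{S_\nu}\Delta=\varphi\,\bigl(1+\tO(1/\Delta)\bigr),
\]
up to a negligible error. This holds for every $\mathcal A$, which gives the bound in total variation.

\emph{Part (b).} Work on $\mathcal E$ and put $y=1+\epsilon\sqrt K$, so that $y^2=\tO(1+\sqrt\rho/\Delta)$. By (\ref{linear}), $A(k)/\Delta$ is within $y-1$ of $k-z$. Say that $\nu$ has \emph{arrived} if $|k_\nu-z_\nu|\le y$. Arrival is permanent. Before arrival $k_\nu$ has moved straight from $0$ towards $z_\nu$, so the number of visits is
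\begin{equation}\label{straight}
n_\nu=|z_\nu|-|k_\nu-z_\nu| .
\end{equation}

Consider the endogenous game, and put $\tau^*=D\max_\nu(|z_\nu|-(Gz)_\nu)$. At time $\tau$ we have $\|k-z\|_\infty\le y+1$. Since $n_\nu\ge|k_\nu|$, Eq.~(\ref{flow}) gives $\tau\ge\tau^*-O(Dmy)$.

For the upper bound, let $n^*=\tau^*/D+Gz$, so that $n^*\ge|z|$. At time $t$ put $F=n-n^*$, whose mean is $(t-\tau^*)/D$. Subtract the conservation laws (\ref{cons}) for $(n,k)$ and $(n^*,z)$. This gives
\[
F\le P\bigl(F+|k-z|\bigr)+1 .
\]
We have $F_\nu+|k_\nu-z_\nu|\le F_\nu+y$ if $\nu$ has arrived, and $F_\nu+|k_\nu-z_\nu|\le0$ otherwise, by (\ref{straight}). So the positive part satisfies $F^+\le PF^++y+1$. After $m$ iterations,
\[
\max F^+\le\operatorname{mean}F^++m(y+1).
\]
If some history has not arrived, then $F^+$ vanishes there, and this forces $\max F^+\le Dm(y+1)$. Thus all histories have arrived by time $\tau^*+O(D^2my)$.

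From then on $\|k-j^\circ\|_\infty=O(y)$, and (\ref{edge}) shows that a round takes $O(Dmy)$ steps. By Lemma~\ref{lem:settle} the game is settled by time $\tau^*+\tO(y^2)=\tau^*+o(\sqrt\rho)$. If $n_c\le1$, it is on its periodic orbit by such a time as well. Settled points satisfy $\|A(k)\|_\infty\le2\Delta$, which completes the endogenous case.

In the exogenous game, with probability tending to one, $n_\nu=t/D+\tO(\sqrt t)$ for all $\nu$ and all $t\le N$, and every stretch of $L^2$ steps before time $N$ is a round. At time $\tau$ we need $n_\nu\ge|z_\nu|-y-1$. Conversely, by (\ref{straight}), $\nu$ has arrived once $n_\nu>|z_\nu|$, and $O(y)$ rounds after the last arrival the game is settled. Hence $\tau=D\|z\|_\infty+\tO(\rho^{1/4})$.

\emph{Part (c).} Write $z=\sqrt{\pi\rho/2}\,g$, where the $g_\nu$ are independent normalized sums of $N$ signs. For linear forms in $g$, Hoeffding's inequality gives Gaussian upper tails. The Berry--Esseen theorem gives the lower bounds we need, since its error is $O(N^{-1/2})=o(1/D)$. In particular $\|g\|_\infty\sim\sqrt{2\log D}$ in probability, which settles the exogenous case.

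In the forms $\pm g_\nu-(Gg)_\nu$, drop the terms $x_rP^rg$ with $r>J=\lceil4\log_2m\rceil$. With probability tending to one this changes every form by $o(1)$. The terms with $0\le r<r'\le J$ average over disjoint sets, unless $x_{r'+1}\cdots x_m$ is a prefix of $x_{r+1}\cdots x_m$. This happens for only $m^{O(1)}$ histories. Their forms have bounded variance, and so are $O(\sqrt{\log m})$.

All other forms have variance $2-2^{-J}$. Each shares variables with only $m^{O(1)}$ others, so $D/m^{O(1)}$ of them are independent. The maximum is therefore $(2+o(1))\sqrt{\log D}$ in probability. This completes the proof of Theorem~\ref{thm:time}.\qed

For fixed $m$, part (b) shows that the endogenous $\tau/\sqrt\rho$ converges in law to $D\sqrt{\pi/2}\,\max_\nu(|g_\nu|-(Gg)_\nu)$, with $g$ standard Gaussian. For $m=1$ this limit has mean $2+\sqrt2$, the value found in \cite{WLG}.

\section{\label{sec:discuss}Discussions}

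Within the window (\ref{window}), kinetic sampling is what makes the volatility depend on complexity. The scaling term is the same for all $m$, and the leading correction grows like $\sqrt\alpha$. Real and random histories give different corrections at $m=1$ and $2$, and asymptotically equal ones for large $m$. They remain distinguishable by their convergence times.

The case $m=1$ shows how our count differs from the weighting rule of \cite{WLG}. Applied to the mean square of $A(t)$, that rule gives $\Delta^2/3+7\Delta/3+O(1)$. Its weights have an excess total mass $1/2\Delta$, which it removes by normalization. Lemma~\ref{lem:count} places this excess where both histories are critical, and there the mean square is $\Delta^2/2$ rather than $\Delta^2/3$. The difference is $\Delta/12$, which turns $7/3$ into $9/4$.

Theorems~\ref{thm:main} and \ref{thm:large} concern the sample average, and the second term of (\ref{law}) is small compared with the first throughout (\ref{window}). We have proved nothing at fixed $\alpha$, at fixed $\rho$, or for $\rho$ of order $N$ and beyond, where waiting effects appear \cite{letter}. It is natural to expect that the term $\sqrt{\alpha/\rho}$ explains the exponent near $\frac12$ seen at larger $\alpha$ in \cite{WLG}. A proof would have to handle many critical histories at once.

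\end{document}
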